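\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Randomized Feature Deception\\ against Adaptive Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A disguise that is tuned to one attacker can backfire once he adapts. We study the feature deception problem with $n$ targets and nonnegative losses, where the attacker may adopt an arbitrary new score function before every round. Our benchmark $L(B)$ is the worst-case loss of a defender who is told the score function and then plans optimally with budget $B$.
(1) We compute in polynomial time one mixed strategy of expected cost at most $B$ whose loss is at most $1.3\,L(B)$ against every score function. No factor below $9/8$ is possible. Pure strategies can lose a factor of $n/2$, and the best one is NP-hard to approximate within $n^{1-\epsilon}$.
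(2) If the cost may never exceed $(1+\delta)B$, the best possible factor is $\Theta(\delta^{-1/2})$ as $\delta\to0$. We attain it in time polynomial in the input size and $1/\delta$.
(3) If less valuable targets are no harder to alter than more valuable ones, expected cost $2B$ gives loss at most $(2+\epsilon)L(B)$ against every decision rule based on the observed features. Without this assumption, the best strategy against such rules cannot be efficiently approximated within any constant factor unless NP${}={}$RP.
The running times assume that feasibility constraints couple features only within groups whose allowed values are listed explicitly.
\end{abstract}

\section{Introduction}

The defender of a computer network rarely meets an intruder only once. Attackers come back, compare notes, and find out which kinds of machines were worth the effort. Deception is useful in the long run only if it survives this process.

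The \emph{feature deception problem (FDP)} of Shi et al.~\cite{shi} is a natural setting in which to ask whether it does. The defender pays to alter the features that her targets show, such as the operating system or the open ports. The attacker scores each target by what he sees, and attacks it with probability proportional to its score. Shi et al.\ first learn the score function and then plan against it. Their guarantees concern a single log-linear score function that never changes.

Their own case study shows what is at stake when it does change. To divert an advanced attacker, their plan switches off the mail service shown by the two most valuable database servers. This lowers the expected loss from $0.56$ to $0.325$. It also gives these two servers a fingerprint that no other machine has. An attacker who discovers the fingerprint inflicts a loss of $0.8$, more than he could with no deception at all.

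Shi et al.\ name the attacker's changing beliefs over repeated interactions as an important next step. They also leave open the use of mixed strategies and the treatment of several attacker types. Extending their pipeline in these directions looks difficult. A general score function on $m$ binary features has $2^m$ values, it may change as soon as it is learned, and planning is NP-hard even when it is known.

We show that, for the purpose of worst-case protection, randomization can take the place of learning. Consider an ideal defender who is told the attacker's score function and solves the planning problem exactly with budget $B$. Let $L(B)$ be her loss against the least favorable score function. No method that respects this budget can guarantee less. We come within 30\% of $L(B)$ with a fixed mixed strategy that meets the budget on average and uses no attack data.

\begin{table}[t]
\centering
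\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
\textbf{Attacker} & \textbf{Defender} & \textbf{Cost} & \textbf{Loss divided by $L(B)$}\\ \hline
Any score function & Pure & Unlimited & $n/2$ on some instances\\
Any score function & Mixed & $B$ on average & Between $9/8$ and $1.3$\\
Any score function & Mixed & $(1+\delta)B$ always & $\Theta(\delta^{-1/2})$\\
Any rule, uniform costs & Mixed & $2B$ on average & At most $1+\epsilon$\\
Any rule, ordered costs & Mixed & $2B$ on average & At most $2+\epsilon$\\
Any rule, general costs & Mixed & Unlimited & $\Omega(n)$ on some instances\\ \hline
\end{tabular}
\caption{Worst-case ratios. Uniform and ordered costs are defined in Section~\ref{sec:unrestricted}.}
\label{tab:results}
\end{table}

\textbf{Our Contributions\,\,}
Table~\ref{tab:results} summarizes the results, all of which assume nonnegative losses.
First, we prove an approximate minimax theorem for FDP, with a polynomial-time algorithm. A transportation problem on the $n$ targets pairs valuable targets with less valuable ones, and every target then draws its disguise independently. The key step is an inequality that bounds what any score function can gain from these draws. The guarantee also covers attackers who learn between rounds and arbitrary populations of attackers.
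Second, we determine, up to a constant factor, the price of enforcing the budget in every round.
Third, we consider attackers who reason about the whole visible network and need not follow a score function. We give constant-factor guarantees under an ordering of the costs, and prove hardness without it.

\section{Feature Deception with Adaptive Attackers}

We use the model of~\cite{shi}. There is a set $N$ of $n$ targets and a set $M$ of $m$ features. An attack on target $i$ causes a loss $u_i$. We assume that the losses are nonnegative and not all zero.\footnote{If some losses are negative, subtract $\min_i u_i$ from all of them. Our ratios then apply to the loss in excess of this minimum.} We write $\bar u$ for their average and $u_{\max}\le n\bar u$ for their maximum.

\paragraph{Features and feasibility constraints}
Target $i$ has actual features $\hat x_i\in[0,1]^m$. It shows a vector $x_i$ from a compact set $C_i\subseteq[0,1]^m$ that contains $\hat x_i$. For our running times, and only for them, we assume that the features are partitioned into blocks, the same for all targets, and that each $C_i$ is a product over the blocks. A block is either one continuous feature restricted to an interval, or a group of discrete features restricted to an explicit list of combinations. This covers binary features, categorical features, and rules that tie a few features together. It does not cover arbitrary linear constraints on many features.

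\paragraph{Budget constraint}
Showing $y$ at target $i$ costs $c_i(y)=\sum_{k\in M}\eta_{ik}|y_k-\hat x_{ik}|$, where $\eta_{ik}\ge0$. A configuration $x=(x_i)_{i\in N}$ costs $\sum_i c_i(x_i)$. Let $X_B$ be the set of feasible configurations of cost at most $B$.

\paragraph{Attacker strategies}
An attacker with score function $f:[0,1]^m\to\mathbb R_{>0}$ attacks target $i$ with probability proportional to $f(x_i)$. The defender's loss is
\[
U(x,f)=\frac{\sum_{i\in N}f(x_i)u_i}{\sum_{i\in N}f(x_i)}.
\]
The defender may know that attackers weakly prefer high values of the features in a set $M^+$, and low values of those in a disjoint set $M^-$. Write $y\preceq y'$ if $y_k\le y'_k$ on $M^+$, $y_k\ge y'_k$ on $M^-$, and $y_k=y'_k$ elsewhere. A function $\varphi$ is \emph{monotone} if $y\preceq y'$ implies $\varphi(y)\le\varphi(y')$. Let $\F$ be the set of monotone score functions. The main case is $M^+=M^-=\emptyset$, in which $\preceq$ is equality and $\F$ contains every score function. All of our lower bounds use this case.

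\paragraph{Defender strategies}
A mixed strategy $\sigma$ is a finitely supported distribution over feasible configurations. Its \emph{worst-case loss} is $\sup_{f\in\F}\E_{x\sim\sigma}U(x,f)$. To compute a strategy means to construct a sampler for it that runs in expected polynomial time.

In repeated play, the defender draws a fresh configuration in each round. Before the draw, the attacker picks that round's score function, possibly at random. He may know the instance, the strategy $\sigma$, and everything that has happened so far. Conditioned on the past and on his choice, the expected loss of the round is at most the worst-case loss of $\sigma$. A bound on this one quantity therefore holds for every learning rule and every population of attackers.

\paragraph{Benchmarks}
Define
\[
L(B)=\sup_{f\in\F}\,\inf_{x\in X_B}U(x,f),\qquad
V(B)=\inf_{\sigma\text{ on }X_B}\,\sup_{f\in\F}\,\E_{x\sim\sigma}U(x,f).
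\]
The first is the loss of the fully informed defender, and the second is the minimax loss. Since $\F$ contains the constant functions, $\bar u\le L(B)\le V(B)\le u_{\max}$. The minimax theorem does not make $L(B)$ and $V(B)$ equal, because a mixture of score functions need not behave like a single score function.

\section{Computing a Robust Mixed Strategy}
\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every FDP with nonnegative losses, one can compute in polynomial time a mixed strategy with expected cost at most $B$ and worst-case loss at most $1.3\,L(B)$. Under this strategy, the targets choose their observed features independently.
\end{theorem}

Fix a loss level $\theta>0$. Call target $i$ \emph{high} if $a_i:=u_i-\theta$ is positive, and call target $j$ \emph{low} if $b_j:=\theta-u_j$ is positive. Let $H$ and $G$ be the sets of high and low targets. Note that $b_j\le\theta$. For $i\in H$ and $j\in G$, let
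\[
d_{ij}=\min\Big\{\frac{c_i(y)}{a_i}+\frac{c_j(y')}{b_j}\;:\;y\in C_i,\ y'\in C_j,\ y\preceq y'\Big\},
\]
and let $(y_{ij},y'_{ij})$ attain the minimum. Pairs $(i,j)$ for which no such vectors exist are omitted below. The minimization separates over the blocks. For each block it is an enumeration or a linear program of constant size. Now consider the transportation problem
\begin{align*}
(\mathcal{LP}1)\qquad \min_{z\ge0}\quad&\sum_{i,j}d_{ij}z_{ij}\\
s.t.\quad&\sum_{j}z_{ij}=a_i\quad\forall i\in H,\qquad \sum_i z_{ij}\le b_j\quad\forall j\in G.
\end{align*}
Let $\OPT(\theta)$ be its value, which is $\infty$ if it is infeasible. When this value exceeds the budget, the dual program provides an attacker whom no configuration can hold below $\theta$.

\begin{lemma}\label{lem:dual}
If $\OPT(\theta)>B$, then $L(B)\ge\theta$.
\end{lemma}

\begin{proof}
The dual program is feasible at zero. By duality, there are $\alpha_i\in\mathbb R$ and $\beta_j\ge0$ with $\alpha_i-\beta_j\le d_{ij}$ and
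\[
\gamma:=\sum_{i\in H}a_i\alpha_i-\sum_{j\in G}b_j\beta_j-B>0.
\]
Define the monotone function
\[
f_0(y)=\max\Big(\{0\}\cup\big\{\alpha_i-c_i(w)/a_i\;:\;i\in H,\ w\in C_i,\ w\preceq y\big\}\Big).
\]
For $i\in H$ and $y\in C_i$, taking $w=y$ gives $a_if_0(y)\ge a_i\alpha_i-c_i(y)$. For $j\in G$ and $y\in C_j$, every pair $(i,w)$ in the maximum satisfies
\[
\alpha_i-c_i(w)/a_i\le\beta_j+d_{ij}-c_i(w)/a_i\le\beta_j+c_j(y)/b_j.
\]
The right side is nonnegative, so $b_jf_0(y)\le b_j\beta_j+c_j(y)$. Adding these bounds gives $\sum_{i\in N}(u_i-\theta)f_0(x_i)\ge\gamma$ for every $x\in X_B$. Let $f=f_0+\gamma/(n\theta)\in\F$. Since $u_i-\theta\ge-\theta$, we get $\sum_i(u_i-\theta)f(x_i)\ge0$. That is, $U(x,f)\ge\theta$ for every $x\in X_B$. \qed
\end{proof}

In the other direction, a solution of $\mathcal{LP}1$ will give a strategy with the following property. Call a mixed strategy \emph{$\theta$-balanced} if
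\[
\sum_{i\in N}(u_i-\theta)\,\E\,\varphi(x_i)\le0\qquad\text{for every monotone }\varphi\ge0.
\]
Balance bounds the ratio between the expected numerator and the expected denominator of $U$. We need to bound the expectation of the ratio, and independence makes this possible. Let
\[
\psi(s)=\frac{1-(1+s)e^{-s}}{s},\qquad \kappa=\max_{s>0}\psi(s).
\]
The derivative of $\psi$ has the sign of $1+s+s^2-e^s$, whose only positive root is $s^*=1.7932\ldots$ Hence $\kappa=s^*e^{-s^*}<0.2985$.

\begin{lemma}\label{lem:selection}
If a strategy is $\theta$-balanced and the vectors $x_i$ are independent, then $\E\,U(x,f)\le(1+\kappa)\theta$ for every $f\in\F$.
\end{lemma}

\begin{proof}
We use the following consequence of integration by parts twice. If $Q$ and $R$ are smooth functions of bounded variation on $[0,\infty)$, then
\begin{equation}\label{eq:parts}
Q(0)=0,\quad Q\le0,\quad R\ge0,\quad R'\le0\qquad\Longrightarrow\qquad\int_0^\infty R\,dQ\le0.
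\end{equation}

Rescale the losses so that $\theta=1$. Then $b_j\le1$ for all $j\in G$. We use the standard description of the attack as a race. Let $T_i=\xi_i/f(x_i)$, where the $\xi_i$ are exponential variables of mean one, independent of each other and of $x$. Given $x$, target $i$ has the smallest time with probability $f(x_i)/\sum_l f(x_l)$. The times are independent, with distribution functions
\[
q_i(t)=\E\big[1-e^{-tf(x_i)}\big].
\]
The function $1-e^{-tf}$ is nonnegative and monotone, so balance gives
\begin{equation}\label{eq:balance}
Q(t):=\sum_{i\in H}a_iq_i(t)-\sum_{j\in G}b_jq_j(t)\le0\qquad\text{for all }t\ge0.
\end{equation}

Let $S=\prod_{l\in N}(1-q_l)$ and $P_i=\prod_{l\ne i}(1-q_l)$. Target $i$ is attacked with probability $\int P_i\,dq_i$, and $P_i=S+q_iP_i$. Therefore
\begin{equation}\label{eq:split}
\E\,U(x,f)-1=\int S\,dQ+\sum_{i\in N}(u_i-1)\int q_iP_i\,dq_i\le\sum_{i\in H}\int a_iq_iP_i\,dq_i.
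\end{equation}
The inequality applies \eqref{eq:parts} to the first integral and drops the nonpositive terms of the sum.

Next we bound $P_i$. Since $b_j\le1$, inequality \eqref{eq:balance} implies
\[
\prod_{j\in G}(1-q_j)\le\exp\Big(-\sum_{j\in G}b_jq_j\Big)\le\exp\Big(-\sum_{l\in H}a_lq_l\Big).
\]
For $i\in H$, define
\[
g_i=(1-q_i)e^{-a_iq_i},\qquad R_i=\prod_{l\in H\setminus\{i\}}g_l,\qquad h_i=\int_0^{q_i}a_is\,e^{-a_is}\,ds.
\]
Then $P_i\le e^{-a_iq_i}R_i$, so the right side of \eqref{eq:split} is at most $\sum_{i\in H}\int R_i\,dh_i$. For $t>0$, evaluating the integral that defines $h_i$ gives
\[
h_i=q_i\,\psi(a_iq_i)\le\kappa q_i\le\kappa(1-g_i).
\]
Thus $h_i-\kappa(1-g_i)$ is nonpositive, and it vanishes at $t=0$. Also, $R_i$ is nonnegative and nonincreasing. By \eqref{eq:parts} and the product rule,
\[
\sum_{i\in H}\int R_i\,dh_i\le-\kappa\sum_{i\in H}\int R_i\,dg_i=-\kappa\int d\Big(\prod_{i\in H}g_i\Big)\le\kappa.
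\]
This proves the lemma. \qed
\end{proof}

The constant in Lemma~\ref{lem:selection} is sharp. Take $\theta=1$ and one target of loss $1+s^*$ that always shows the same vector. Let each of $D$ targets of loss zero copy that vector independently with probability $s^*/D$. An attacker who concentrates on this vector causes a loss that tends to $(1+s^*)(1-e^{-s^*})/s^*=1+\kappa$ as $D$ grows.

\begin{algorithm}[t]
Set $\theta^-=\bar u$ and $\theta^+=u_{\max}$\\
\While{$\theta^+>(1+\epsilon)\theta^-$}{
Set $\theta=(\theta^-+\theta^+)/2$\\
\leIf{$\OPT(\theta)\le B$}{$\theta^+=\theta$}{$\theta^-=\theta$}
}
\Return $\theta=\theta^+$ and an optimal solution $z$ of $\mathcal{LP}1$ at this level
\caption{\textsc{Pair-bs}}\label{alg:pair}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
Run Alg.~\ref{alg:pair}. Initially $\theta^-\le L(B)$, and $\OPT(\theta^+)=0\le B$ because no target is high. By Lemma~\ref{lem:dual}, both inequalities are preserved. After $O(\log(n/\epsilon))$ iterations, we obtain $\theta\le(1+\epsilon)L(B)$ and a solution $z$ of cost at most $B$.

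Let the targets act independently as follows. A high target $i$ shows $y_{ij}$ with probability $z_{ij}/a_i$. A low target $j$ shows $y'_{ij}$ with probability $z_{ij}/b_j$, and shows $\hat x_j$ with the remaining probability. All other targets show their actual features. The expected cost is $\sum_{i,j}d_{ij}z_{ij}\le B$. For every monotone $\varphi\ge0$,
\[
\sum_{i\in H}a_i\,\E\,\varphi(x_i)=\sum_{i,j}z_{ij}\varphi(y_{ij})\le\sum_{i,j}z_{ij}\varphi(y'_{ij})\le\sum_{j\in G}b_j\,\E\,\varphi(x_j).
\]
So the strategy is $\theta$-balanced. With $\epsilon=10^{-3}$, Lemma~\ref{lem:selection} bounds its worst-case loss by $(1+\kappa)(1+\epsilon)L(B)\le1.3\,L(B)$. \qed
\end{proof}

When the defender is limited by feasibility constraints alone, Theorem~\ref{thm:main} is a $1.3$-approximation algorithm for the minimax strategy. The next result shows that a constant-factor gap to $L(B)$ is unavoidable, and that randomization is needed for both the guarantee and the algorithm.

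\begin{theorem}\label{thm:limits}
The following hold even if all features are binary and all costs are zero.
\begin{enumerate}
\item[(a)] On some instance, every mixed strategy has worst-case loss at least $\frac98L(B)$.
\item[(b)] For every $n\ge3$, there is an instance on which every pure strategy has worst-case loss at least $\frac n2L(B)$.
\item[(c)] For every fixed $\epsilon>0$, it is NP-hard to approximate the smallest worst-case loss of a pure strategy within a factor of $n^{1-\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use one feature. Two targets of loss $1$ must show $0$ and $1$, respectively. A third target, of loss $0$, may show either value. An informed defender gives it the value with the higher score, so $L(B)\le2/3$. Under any mixed strategy, one of the first two targets is copied with probability at most $1/2$. An attacker who concentrates on that target's value obtains at least $3/4$ in the limit.

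For (b) and (c), take a graph on $n-1$ vertices. Each vertex is a target of loss $0$, and there is one more target of loss $1$. Each edge is a feature on which one endpoint must show $0$ and the other must show $1$. There are no other constraints. An informed defender lets the valuable target copy the vertex with the lowest score, so $L(B)=\bar u=1/n$.

The worst-case loss of a pure strategy is $1/(1+s)$, where $s$ is the number of vertices that show the same vector as the valuable target. A set of vertices can show a common vector exactly when it is an independent set. The complete graph gives (b). Part (c) follows because the maximum size of an independent set is NP-hard to approximate within $n^{1-\epsilon}$ for every fixed $\epsilon>0$~\cite{zuckerman}. \qed
\end{proof}

\section{Meeting a Budget in Every Round}
\label{sec:cap}

Some defenders cannot carry unused budget from one round to the next. A simple remedy is to redraw the configuration of Theorem~\ref{thm:main} until its cost is at most $(1+\delta)B$. By Markov's inequality, a draw is accepted with probability at least $\delta/(1+\delta)$. Since losses are nonnegative, the worst-case loss becomes at most $1.3(1+1/\delta)L(B)$. In particular,
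\[
V(2B)\le2.6\,L(B).
\]
For small $\delta$, we can do better by letting the high targets coordinate their spending.

\begin{theorem}\label{thm:cap}
Let $0<\delta\le1/2$. For every FDP with nonnegative losses, one can compute, in time polynomial in the input size and $1/\delta$, a mixed strategy on $X_{(1+\delta)B}$ whose worst-case loss is
\[
O\Big(\min\big\{\delta^{-1/2}L(B),\ \log(1/\delta)\,V(B)\big\}\Big).
\]
\end{theorem}

If $B=0$, this follows from Theorem~\ref{thm:main}, so assume $B>0$. We measure costs in units of $\tau=\delta B/(2nm)$. The \emph{price} of $y\in C_i$ is
\[
\tilde c_i(y)=\sum_{k\in M}\big\lceil\eta_{ik}|y_k-\hat x_{ik}|/\tau\big\rceil.
\]
Let $\Delta=nm$, $K_0=\lfloor B/\tau\rfloor+\Delta$, and $K=K_0+\Delta$. Every configuration in $X_B$ has total price at most $K_0$. Every configuration of total price at most $K$ costs at most $(1+\delta)B$. Moreover, $4\le K_0/\Delta\le3/\delta$.

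Fix $\theta$, and define $H,G,a_i,b_j$ as before. A \emph{link} is a tuple $e=(i,l,j,l')$, with $i\in H$, $j\in G$, and $l,l'\in\{0,\dots,K\}$, for which there are $y_e\in C_i$ and $y'_e\in C_j$ with
\[
\tilde c_i(y_e)\le l,\qquad\tilde c_j(y'_e)\le l',\qquad y_e\preceq y'_e.
\]
We say that $e$ goes from $(i,l)$ into $(j,l')$, and write $l'_e$ for its last entry. Within one block, these conditions compare two intervals or two lists. A dynamic program over the blocks, with the two accumulated prices as its state, therefore finds all links and their vectors in polynomial time.

The next lemma is the analogue of Lemma~\ref{lem:dual}. It keeps track of the joint distribution of the prices.

\begin{lemma}\label{lem:links}
Let $X'\subseteq X_B$ be nonempty, and let $\theta>\sup_{f\in\F}\inf_{x\in X'}U(x,f)$. Then there are a distribution $\nu$ on the price vectors $\ell=(\tilde c_i(x_i))_{i\in N}$ of configurations $x\in X'$, and weights $z_e\ge0$ on the links, such that for all $i\in H$, $j\in G$, $l$, and $l'$,
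\[
\sum_{e\text{ from }(i,l)}z_e\ge a_i\,\nu(\ell_i=l),\qquad
\sum_{e\text{ into }(j,l')}z_e\le b_j\,\nu(\ell_j=l').
\]
\end{lemma}

\begin{proof}
This is a finite linear system in $(\nu,z)$. Suppose it is infeasible. By Farkas' lemma, there are $\alpha_{il},\beta_{jl'}\ge0$ and $\gamma>0$ such that $\alpha_{il}\le\beta_{jl'}$ for every link, and
\[
\sum_{i\in H}a_i\alpha_{i\ell_i}-\sum_{j\in G}b_j\beta_{j\ell_j}\ge\gamma
\]
for the price vector $\ell$ of every $x\in X'$. Let $f_0(y)$ be the largest $\alpha_{il}$ such that some $w\in C_i$ has $\tilde c_i(w)\le l$ and $w\preceq y$, or zero if there is none. This function is monotone. If $x\in X'$ has price vector $\ell$, then $f_0(x_i)\ge\alpha_{i\ell_i}$ for $i\in H$. For $j\in G$, every $(i,l)$ that counts toward $f_0(x_j)$ is linked to $(j,\ell_j)$, so $f_0(x_j)\le\beta_{j\ell_j}$. Hence $\sum_i(u_i-\theta)f_0(x_i)\ge\gamma$. As in Lemma~\ref{lem:dual}, $f=f_0+\gamma/(n\theta)$ has $U(x,f)\ge\theta$ on all of $X'$, a contradiction. \qed
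\end{proof}

The algorithm reserves $r$ units for the low targets and $K-r$ units for the high targets. In the following program, $\mu$ ranges over distributions on $\{\ell\in\mathbb Z_{\ge0}^H:\sum_i\ell_i\le K-r\}$.
\begin{align*}
(\mathcal{LP}2)\qquad\min_{\mu,\ z\ge0,\ \lambda\ge0}\quad&\lambda\\
s.t.\quad&\sum_{e\text{ from }(i,l)}z_e=a_i\,\mu(\ell_i=l)&&\forall i\in H,\ \forall l\\
&\sum_{l'}\ \sum_{e\text{ into }(j,l')}z_e\le\lambda&&\forall j\in G\\
&\sum_e l'_ez_e\le\lambda r/2
\end{align*}
We represent $\mu$ as a unit flow in a layered graph. A node records how many high targets have been assigned a price, and the sum of those prices. The program then has polynomial size, and $\mu$ can be sampled by following the flow. Let $\lambda(\theta,r)$ be its value.

\begin{lemma}\label{lem:round}
A feasible solution of $\mathcal{LP}2$ yields a mixed strategy on $X_{(1+\delta)B}$ with worst-case loss at most $2(\theta+\lambda)$.
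\end{lemma}

\begin{proof}
If $H$ is empty, use no deception. Otherwise $\lambda>0$. Draw $\ell\sim\mu$. Each high target $i$ picks a link $e$ from $(i,\ell_i)$ with probability proportional to $z_e$, and shows $y_e$. Overall, it picks $e$ with probability $z_e/a_i$. Independently of each other and of the high targets, the low targets act as follows. Target $j$ picks each of its incoming links $e$ with probability $z_e/\lambda$, and then shows $y'_e$. A target that picks no link shows its actual features.

Fix $f\in\F$ and use the race from Lemma~\ref{lem:selection}. Let $A(t)=\sum_{i\in H}a_iq_i(t)$. Since $y_e\preceq y'_e$,
\[
A(t)=\sum_ez_e\big(1-e^{-tf(y_e)}\big)\le\lambda\sum_{j\in G}q_j(t).
\]
Thus all low targets have times above $t$ with probability at most $e^{-A(t)/\lambda}$. A high target is attacked only if it beats all of them, and its time is independent of theirs. Therefore
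\[
\E\,U(x,f)-\theta\le\sum_{i\in H}a_i\int e^{-A/\lambda}\,dq_i=\int e^{-A/\lambda}\,dA\le\lambda.
\]
The high targets always have total price at most $K-r$. The low targets have expected total price at most $r/2$, so their total price is at most $r$ with probability at least $1/2$. Conditioning on this event enforces the budget and at most doubles the loss. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cap}]
Solve $\mathcal{LP}2$ for every $r\in\{1,\dots,K\}$ and every $\theta=2^s\bar u$ with integer $1\le s\le\lceil\log_2n\rceil+1$. Apply Lemma~\ref{lem:round} to the solution that minimizes $\theta+\lambda$. For every $t\in[\bar u,u_{\max}]$, one of these values of $\theta$ lies in $(t,2t]$.

We first show how to turn a pair $(\nu,z)$ from Lemma~\ref{lem:links} into a solution of $\mathcal{LP}2$. Let $Z=\sum_{j\in G}\ell_j$ and $\rho=\E_\nu Z$. Since $b_j\le\theta$, the total weight into each low target is at most $\theta$, and $\sum_el'_ez_e\le\theta\rho$. Suppose $\pi:=\nu(Z+\Delta\ge r)$ is positive. On this event, $\sum_{i\in H}\ell_i\le K_0-Z\le K-r$. Let $\mu$ be the law of $(\ell_i)_{i\in H}$ conditioned on the event. Then $\mu(\ell_i=l)\le\nu(\ell_i=l)/\pi$. So we can decrease the weights $z/\pi$ until the equalities of $\mathcal{LP}2$ hold. This gives
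\begin{equation}\label{eq:lambda}
\lambda(\theta,r)\le\frac{\theta}{\pi}\max\Big\{1,\frac{2\rho}{r}\Big\}.
\end{equation}

For the first bound, take $\theta\in(L(B),2L(B)]$ and $X'=X_B$. If $\rho\le2\sqrt{K_0\Delta}$, choose $r=\Delta$. Then $\pi=1$, and \eqref{eq:lambda} gives $\lambda\le4\theta\sqrt{K_0/\Delta}$. Otherwise, choose $r=\lceil\rho/2\rceil$. As $Z$ is an integer between $0$ and $K_0$, we have $\pi\ge\nu(Z\ge\rho/2)\ge\rho/(2K_0)$. Now \eqref{eq:lambda} gives $\lambda\le8\theta K_0/\rho\le4\theta\sqrt{K_0/\Delta}$. In both cases $2(\theta+\lambda)\le32\,\delta^{-1/2}L(B)$.

For the second bound, let $J=\lceil\log_2(K_0/\Delta)\rceil=O(\log(1/\delta))$ and $t=2JV(B)$. If $t>u_{\max}$, every strategy satisfies the bound. Otherwise take $\theta\in(t,2t]$. Let $\sigma$ be a strategy on $X_B$ with worst-case loss at most $2V(B)$. Divide its support into $J$ classes by the total price $Z$ of the low targets. Class $0$ has $Z\le2\Delta$, and class $s\in\{1,\dots,J-1\}$ has $2^s\Delta<Z\le2^{s+1}\Delta$. Some class $s$ has probability at least $1/J$; call it $X'$. Since losses are nonnegative, $\min_{x\in X'}U(x,f)\le t<\theta$ for every $f\in\F$. So Lemma~\ref{lem:links} applies to $X'$. With $r=2^s\Delta$, we have $\pi=1$ and $\rho\le2r$. Hence $\lambda\le4\theta$ and $2(\theta+\lambda)\le40JV(B)$. \qed
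\end{proof}

The factor $\delta^{-1/2}$ cannot be improved, whatever the running time.

\begin{theorem}\label{thm:caplower}
For every $0<\delta\le1/2$, there is an instance with two binary features on which $V((1+\delta)B)\ge L(B)/(3\sqrt{2\delta})$.
\end{theorem}

\begin{proof}
Let $D=\lceil1/\delta\rceil-1$, so that $1/(2\delta)\le D<1/\delta$. One target has loss $1$. Its actual features are $00$, and its only alternative is to show $10$ at cost $B$. All other targets have loss $0$. One of them must show $00$. The remaining $D$ have actual features $11$, and their only alternative is to show $10$ at cost $B/D$ each.

An informed defender can change these $D$ targets, for a loss of at most $f(00)/(Df(10))$. She can instead change the valuable target, for a loss of at most $f(10)/f(00)$. The product of these bounds is $1/D$, so $L(B)\le D^{-1/2}\le\sqrt{2\delta}$.

With budget $(1+\delta)B$, a configuration that changes the valuable target can change nothing else. Suppose a mixed strategy changes it with probability $p$. In the limit, an attacker who concentrates on $10$ obtains at least $p$, and one who concentrates on $00$ obtains at least $(1-p)/2$. One of these is at least $1/3$. \qed
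\end{proof}

\section{Deceiving Unrestricted Attackers}
\label{sec:unrestricted}

A score function judges each target by its own features. A more careful attacker might notice that two machines look alike, or that a familiar fingerprint has vanished. An \emph{unrestricted} attacker is shown the $n$ observed vectors in uniformly random order, and picks one by an arbitrary randomized rule. He may know the instance and the defender's mixed strategy. Throughout this section, $M^+=M^-=\emptyset$, so $y_{ij}=y'_{ij}$.

We say that costs are \emph{uniform} if $C_i$ and $\eta_{ik}$ do not depend on $i$. More generally, they are \emph{ordered} if $u_j<u_i$ implies $C_i\subseteq C_j$ and $\eta_{jk}\le\eta_{ik}$ for all $k$. For example, a honeypot must then be at least as easy to alter as a production server.

\begin{theorem}\label{thm:unrestricted}
Suppose that losses are nonnegative and costs are ordered. For every $0<\epsilon<1$, one can compute, in time polynomial in the input size and $\log(1/\epsilon)$, a mixed strategy of expected cost at most $2B$ whose loss against every unrestricted attacker is at most $(2+\epsilon)L(B)$. If costs are uniform, the bound improves to $(1+\epsilon)L(B)$. In both cases, the multiset of observed vectors is the same in every draw.
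\end{theorem}

\begin{proof}
We fix a list of $n$ vectors, called \emph{slots}, and randomize only which target occupies which slot. Showing the targets in random order is the same as showing the slots in a random order that is independent of the occupants. The slot that the attacker picks is therefore independent of the occupants. So it suffices to bound the expected loss of the occupant of each slot. Let $\theta\le(1+\epsilon/2)L(B)$ and $z$ be given by Alg.~\ref{alg:pair}.

\emph{Uniform costs.} The slots are the actual vectors $\hat x_i$. The numbers $s_{ij}=z_{ij}/(a_i+b_j)$ form a fractional matching between $H$ and $G$. Decompose it into a distribution over matchings, and let matched targets exchange slots. Since $u_i-u_j=a_i+b_j$, the slot of a high target $i$ has expected loss $u_i-\sum_jz_{ij}=\theta$. The slot of a low target $j$ has expected loss $u_j+\sum_iz_{ij}\le\theta$. Any other slot has loss $\theta$. By the triangle inequality, an exchange costs at most $2(c_i(y_{ij})+c_j(y_{ij}))\le2(a_i+b_j)d_{ij}$. The expected cost is thus at most $2\sum_{i,j}d_{ij}z_{ij}\le2B$.

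\emph{Ordered costs.} We first find disjoint sets $G_i\subseteq G$, one for each $i\in H$, with
\begin{equation}\label{eq:escort}
W_i:=\theta+\sum_{j\in G_i}b_j\ge a_i\quad\forall i\in H,\qquad\sum_{i\in H}\sum_{j\in G_i}b_jd_{ij}\le B.
\end{equation}
This is the rounding of Shmoys and Tardos~\cite{shmoys}; see also~\cite{bezakova}. For each $i$, pour the amounts $z_{ij}/b_j$ into bins of unit capacity in order of decreasing $b_j$, splitting an amount where a bin fills. Charge $b_jd_{ij}$ per unit of $j$ in a bin of $i$. The full bins form a fractional matching with $G$ that saturates each of them and costs at most $B$. So there is an integral matching on the same edges with these two properties. Let $G_i$ consist of the targets matched to bins of $i$. Weight each amount $z_{ij}/b_j$ by $b_j$, so that the bins of $i$ have total weight $a_i$. The first bin has weight at most $\theta$. Every later bin, including a final partial one, has weight at most the value $b_j$ of the target matched to the preceding bin. This proves \eqref{eq:escort}.

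For each $i$ with $a_i>\theta$, give every $j\in G_i$ the slot $y_{ij}$. Every other target, including $i$, gets its actual vector as its slot. Target $i$ exchanges slots with $j\in G_i$ with probability $b_j/W_i$, and stays with probability $\theta/W_i$. Since $W_i\ge a_i$ and $u_i<2a_i$, slot $y_{ij}$ has expected loss at most
\[
u_j+(b_j/a_i)u_i\le u_j+2b_j\le2\theta.
\]
Slot $\hat x_i$ has expected loss at most $\theta+a_i\theta/W_i\le2\theta$. Each remaining slot has a fixed occupant of loss at most $2\theta$.

Because costs are ordered, $j$ can show $\hat x_i$, and $c_j(\hat x_i)\le c_j(y_{ij})+c_i(y_{ij})$. So the pair $(i,j)$ contributes at most $c_j(y_{ij})+2(b_j/a_i)c_i(y_{ij})\le2b_jd_{ij}$ to the expected cost. By \eqref{eq:escort}, the total is at most $2B$. \qed
\end{proof}

As in Section~\ref{sec:cap}, redrawing keeps the cost at most $4B$ in every round and at most doubles the loss. Without an assumption on the costs, unrestricted attackers are much harder to deceive than score functions.

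\begin{theorem}\label{thm:hard}
Consider instances with one categorical feature, zero costs, and arbitrary feasible sets. For every $n\ge3$, on some such instance, every mixed strategy has loss at least $\frac n7L(B)$ against some unrestricted attacker. Moreover, unless NP${}={}$RP, no polynomial-time algorithm computes on all such instances a strategy whose worst-case loss against unrestricted attackers is within a constant factor of the optimum.
\end{theorem}

\begin{proof}
Take a connected simple graph on $n-1\ge2$ vertices, and let $p$ be the largest number of vertices on a simple path. The values of the feature are the edges. Each vertex is a target of loss $0$ that may show any incident edge. One more target has loss $1$ and may show any edge. As in Theorem~\ref{thm:limits}, $L(B)=1/n$.

Given the displayed list, call a position \emph{suspect} if some feasible assignment of targets to positions puts the valuable target there. In a configuration $x$, let the \emph{successor} of a vertex be the other endpoint of the edge it shows. Consider a second feasible assignment in which the valuable target moves. Its old position is taken by an endpoint $v$ of its edge. The old position of $v$ is taken either by the valuable target or by the successor of $v$, and so on. Following successors from either endpoint until a vertex repeats traces a simple path. Let $p(x)\le p$ be the number of vertices on the longer of these two paths. There are then at most $1+2p(x)$ suspect positions. An attacker who picks one uniformly causes loss at least
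\[
\E\,\frac1{1+2p(x)}.
\]
For a star, $p\le3$, which proves the first claim.

Conversely, take a simple path $v_1,\dots,v_p$. Let $v_s$ show $\{v_s,v_{s+1}\}$ for $s<p$, let the valuable target show $\{v_1,v_2\}$, and let the other vertices show any incident edge. The valuable target can take the slot of any $v_s$: then $v_1$ takes its slot, and each of $v_2,\dots,v_s$ takes the slot of the vertex before it. Spreading the valuable target uniformly over these $p+1$ slots gives loss at most $1/(1+p)$.

Now suppose a strategy is within a factor $C$ of the optimum. By Markov's inequality, a sample $x$ has $1+2p(x)\ge(1+p)/(2C)$ with probability at least $1/2$. It then exhibits a path with at least $p/(6C)$ vertices. Finding a path within any constant factor of the longest is NP-hard~\cite{karger}, so an efficient sampler would imply NP${}={}$RP. \qed
\end{proof}

\section{Related Work}

\paragraph{Deception}
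Besides~\cite{shi}, the closest work is that of Schlenker et al.~\cite{schlenker}. Their powerful attacker knows the defender's pure strategy over an explicit list of disguises, and they prove that planning against him is NP-hard. Thakoor et al.~\cite{thakoor} study a general-sum version. Wu et al.~\cite{wu} randomize which attributes are masked, and solve their game by an exponentially large linear program or by training neural networks. To our knowledge, no earlier work gives a polynomial-time constant-factor guarantee against all score functions on a combinatorial feature space. The exchanges in Theorem~\ref{thm:unrestricted} resemble address shuffling in moving target defense~\cite{jafarian}.

\paragraph{Planning with unknown behavior}
One line of work in security games learns the attacker's response from data~\cite{haghtalab}. Another plans against a class of responses. Jiang et al.~\cite{jiang} consider all responses that are monotone in expected utility, and Rahman et al.~\cite{rahman} use quantal response as a hedge against a misspecified attacker. Wang et al.~\cite{wang} study when randomization helps in robust assortment optimization. Our results bound the gap between knowing the attacker's score function and knowing nothing about it.

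\paragraph{Pooling, transport, and independent rounding}
Pooling types in pairs is a known theme in information design~\cite{rayo,kolotilin}. Transport duality characterizes adversarial risk in binary classification~\cite{bhagoji,pydi}. The program $\mathcal{LP}1$ and Lemma~\ref{lem:dual} adapt these ideas. The additional difficulty in FDP is that the attacker selects among $n$ targets at once, which is what Lemma~\ref{lem:selection} handles. That lemma is in the spirit of correlation gaps~\cite{agrawal} and prophet inequalities for logit choice~\cite{goyal,elhousni}. The latter give lower bounds on a seller's revenue, whereas we need an upper bound that holds for all preferences simultaneously.

\section{Discussion}

We end with the scope of the results and some open questions.

First, $L(B)$ is a worst-case benchmark, and it is never below the average loss $\bar u$. Against a particular attacker who is known not to adapt, learning and planning as in~\cite{shi} can do much better. The sets $M^+$ and $M^-$ let the defender use one kind of learned information while staying robust to the rest.

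Second, proportional choice is not essential to Theorem~\ref{thm:main}. Lemma~\ref{lem:selection} uses only that the race times are independent and absolutely continuous, and that the chance of finishing by a given time is monotone in the observed vector. The same strategy therefore has the same guarantee when the attacker adds i.i.d.\ noise with any density to a monotone utility, as in the probit model.

Third, our guarantees for repeated play need a fresh draw in each round. As in the original model, we charge for the distance from the actual features, and we do not charge for switching between rounds. The trade-off with switching costs remains open.

Finally, the best constant in Theorem~\ref{thm:main} lies between $9/8$ and $1+\kappa<1.2985$, and we do not know its value. We also do not know whether $V(B)$ can be efficiently approximated within a constant factor without ever exceeding the budget $B$. Theorem~\ref{thm:caplower} shows that such an algorithm would need a stronger lower bound than $L(B)$.

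\end{document}
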